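# A (1 − γ/2 − ε)-Approximation for Content Sharing Design, Tight under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how well a platform can approximate the optimal social welfare of the networked disclosure game when it promotes links under a budget. Jia et al. [2023] proved the problem NP-hard. We classify its approximability by γ, an upper bound on the ratio between a user's privacy cost and the benefit that any one potential neighbor gives that user. For every fixed γ < 2 and ε > 0, we give a deterministic polynomial-time (1 − γ/2 − ε)-approximation. It allows arbitrary graphs, asymmetric benefits and arbitrary link prices, and it never exceeds the budget. Assuming the Small-Set Expansion Hypothesis and NP ⊄ BPP, no polynomial-time algorithm achieves 1 − γ/2 + ε for any fixed 0 < γ ≤ 2. For γ > 2, no positive ratio is achievable unless P = NP.

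## 1 INTRODUCTION

A member of an online community who shares personal information gives up some privacy and gains support from neighbors who also share. The platform influences this trade-off by deciding who sees whom. Jia et al. [2023] model the platform's task as the *Optimal Self-Disclosure Sharing Problem* (OSDSP). Their main theorem states that OSDSP is NP-hard, by a reduction from subset sum. They also give an exact integer program and two heuristics without approximation guarantees.

NP-hardness leaves open how much welfare an efficient platform can secure. We answer this question in terms of the cost-weight ratio γ. In the table, m is the number of available links and SSEH is the Small-Set Expansion Hypothesis.

| Fixed γ | Polynomial-time ratio | Impossible in polynomial time |
|---|---|---|
| 0 < γ < 2 | 1 − γ/2 − ε (Theorem 4.1) | 1 − γ/2 + ε, under SSEH and NP ⊄ BPP (Theorem 3.4) |
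| γ = 2 | 1/(2m) (Theorem 4.8) | any positive constant, under the same assumptions (Theorem 3.4) |
| γ > 2 | none | any positive ratio, unless P = NP (Theorem 3.3) |

The lower bounds hold with identical users and unit prices. For γ ≤ 1, where Jia et al. show that welfare is supermodular, our guarantee is at least 1/2 − ε.

The algorithm charges each user half of the privacy cost per link, with a minimum of two charges. This loses at most a factor 1 − γ/2 and gives an objective that matching methods can handle. Most of the work goes into respecting the budget, because removing one link can make a long chain of users stop disclosing.

## 2 RELATED WORK

**Network design in games.** The closest work is Jia et al. [2023]. We know of no earlier approximation guarantee or inapproximability result for OSDSP. Kempe et al. [2020] use matchings to induce desired equilibria of public goods games by editing a network. Bhawalkar et al. [2015] find a jump in complexity between thresholds two and three in the anchored k-core problem. Abebe et al. [2018] show that deciding whether the optimum is positive is NP-hard for a budgeted seeding problem.

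**Degree-constrained subgraphs.** We use algorithms for general factors due to Cornuéjols [1988], Dudycz and Paluch [2021] and Kobayashi [2023]. These do not handle a budget. Lagrangian relaxation followed by cyclic patching comes from the budgeted matching scheme of Berger et al. [2011]. Subsets of matchings are matchings, whereas our feasible sets are not closed under deletion, and Sections 4.3 and 4.4 address this difference. Lemma 4.3 and the auxiliary graph used with it are a coarse form of the canonical paths of Dudycz and Paluch and the basic factors of Shao and Živný [2023].

**Hardness of approximation.** Our reduction for γ > 2 follows the style of the vertex cover reductions of Amini et al. [2012] for small subgraphs of given minimum degree. SSEH is due to Raghavendra and Steurer [2010], and Manurangsi [2017] applies it to dense subgraph problems. We use the standard device of blowing up and randomly sparsifying a graph. The point of our analysis is that every affordable subgraph then becomes nearly a forest.

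## 3 MODEL AND PROBLEM FORMULATION

### 3.1 MODEL

**Networked Disclosure Game.** Let $G=(V,E)$ be a simple graph with $m$ edges. User $i$ has a privacy cost $c_i>0$, and each edge $ij$ has weights $w_{j,i}$ and $w_{i,j}$. Given promoted edges $F\subseteq E$, each user chooses $x_i\in\{0,1\}$ and receives
$$x_i\Big(\sum_{j:\,ij\in F}w_{j,i}x_j-c_i\Big).$$
Ties are resolved toward disclosure. Let $\sigma(F)$ be the largest total utility of a pure Nash equilibrium. The MaxInvest algorithm of Jia et al. computes it in polynomial time.

**Content Sharing Network Design.** Each edge has a *price* $\lambda_e\ge0$, and the platform has a budget $B$. All data are rational and written in binary. We scale the prices and $B$ to integers.

**Definition 3.1.** *OSDSP asks for $\mathrm{OPT}=\max\{\sigma(F):\lambda(F)\le B\}$ and a set attaining it. For rational $\gamma>0$, an instance is **γ-bounded** if $c_i\le\gamma w_{j,i}$ whenever $i$ and $j$ are adjacent. It is **uniform** if all prices and weights are 1 and all costs are equal.*

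Dividing all weights and costs by a common factor restores the normalization of Jia et al. and changes no approximation ratio.

Let $V(F)$ be the set of users covered by $F$, and let $W_i(F)=\sum_{j:\,ij\in F}w_{j,i}$. Call $F$ *stable* if $W_i(F)\ge c_i$ for all $i\in V(F)$. Unions of stable sets are stable.

**Lemma 3.2.** *If $F$ is stable, then $\sigma(F)=\sum_{i\in V(F)}(W_i(F)-c_i)$. Some optimal solution is stable.*

*Proof.* In any equilibrium, the promoted edges between disclosing users form a stable set. It covers exactly those users, since $c_i>0$, and the welfare is the stated sum for that set. If $F$ itself is stable, disclosure by $V(F)$ is an equilibrium, and the sum for $F$ is at least the sum for any stable subset. Both claims follow. □

In a uniform instance with cost $c$, a stable set therefore has welfare $2|F|-c|V(F)|$.

### 3.2 LIMITS OF APPROXIMATION

**Theorem 3.3.** *For every fixed $\gamma>0$, OSDSP is strongly NP-hard on uniform γ-bounded instances. If $\gamma>2$, it is NP-hard even to decide whether $\mathrm{OPT}>0$ on such instances of maximum degree four.*

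*Proof.* For $\gamma\le2$, take a $k$-clique instance with $k\ge4$, cost $\gamma$ and $B=\binom k2$. A stable set on $p<k$ users has welfare at most $p(p-1-\gamma)<k(k-1-\gamma)$. An affordable one on $p\ge k$ users has welfare at most $2B-\gamma p$. Hence $\mathrm{OPT}\ge k(k-1-\gamma)$ exactly when there is a $k$-clique.

For $\gamma>2$, we reduce from vertex cover in 3-regular graphs, which is NP-complete (Garey and Johnson [1979]). Given such a graph with $q$ edges and a bound $k$, create a user for each vertex, a user for each edge, and a cycle of $2q$ *ring* users. Join each edge user to its two endpoints and to two ring users of its own. Use cost $\min\{\gamma,5/2\}$ and $B=4q+3k$. A nonempty set is stable exactly when it has minimum degree at least three, and its welfare is then positive.

Vertex users and ring users have degree three, so a stable set contains all or none of the edges at each of them. A nonempty stable set thus covers an edge user, hence a ring user, and hence contains all $4q$ edges that meet the ring. Every edge user then needs a vertex user. So the covered vertex users form a vertex cover $C$, and the set has $4q+3|C|$ edges. Conversely, every cover gives such a stable set. □

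To state SSEH, represent a regular weighted graph by a symmetric nonnegative $n\times n$ matrix $P$ with row sums 1. Write $P(S)=\mathbf 1_S^\top P\mathbf 1_S$. The hypothesis says that for every $\eta>0$ there is $\delta\in(0,1/2]$ for which the following cases are NP-hard to distinguish, where $\delta n$ is an integer.

- **Yes:** some $S$ of size $\delta n$ has $P(S)\ge(1-\eta)\delta n$.
- **No:** every $S$ of size $\delta n$ has $P(S)\le\eta\delta n$.

**Theorem 3.4.** *Assume SSEH and NP ⊄ BPP. For fixed $0<\gamma\le2$ and $\varepsilon>0$, no polynomial-time algorithm has ratio $1-\gamma/2+\varepsilon$ on uniform γ-bounded instances.*

*Proof.* Fix a small $\beta>0$ and an even integer $d\ge4/\beta$. Choose $0<\eta\le\beta/2$ with
$$(4\mathrm e\,d^2\eta/\beta)^{\beta}\le 1/(16d), \tag{1}$$
and take $\delta$ from SSEH. We may assume that $n$ is large.

Let $M=n^2$. The $N=nM$ users are the pairs in $[n]\times[M]$. Join distinct users $(x,a)$ and $(y,b)$ independently with probability $dP_{xy}/M$. These probabilities sum to at most $d$ at each user. Use cost $\gamma$, and put $k=\delta N$ and $B=dk/2$.

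*Yes case.* The expected number of edges inside $S\times[M]$ is at least $(1-\eta)B-dn/2$. By Chebyshev's inequality, with probability $1-o(1)$ we can choose between $(1-2\eta)B$ and $B$ of them. Repeatedly deleting users of degree one removes at most $k$ edges and leaves a stable set. Therefore
$$\mathrm{OPT}\ge2\big((1-2\eta)B-k\big)-2k\ge2(1-2\beta)B. \tag{2}$$

*No case.* We show that, with probability $1-o(1)$,
$$|F|-|V(F)|<\beta B\quad\text{whenever }|F|\le B. \tag{3}$$

Fix a set $U$ of at most $B$ users, and let $z_x$ be the fraction of $\{x\}\times[M]$ that lies in $U$. Then $\sum_xz_x\le d\delta n/2$. So $z/(2d)$ is a convex combination of indicators of sets of size at most $\lfloor\delta n/2\rfloor$. Any two such sets satisfy $\mathbf 1_S^\top P\mathbf 1_T\le P(S\cup T)\le\eta\delta n$. Thus the edge probabilities inside $U$ sum to at most
$$\tfrac12dM\,z^\top Pz\le4d^2\eta B. \tag{4}$$

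Since $N/B$ is constant, there is a constant $L\ge d$ with $(\mathrm eLN/B)^{1/L}\le2$. A connected graph with more edges than vertices contains a spanning tree and two more edges. The expected number of such subgraphs on at most $L$ users is therefore $O(N/M^2)=o(1)$.

Suppose that there are none and that $F$ violates (3). Discard the components of $F$ that have no more edges than vertices. What remains has at most $B$ vertices and at most $B/L$ components. It contains a rooted spanning forest and $h=\lceil\beta B\rceil$ further edges. We bound the unconditional expected number of such configurations by four factors.

1. There are at most $(\mathrm eLN/B)^{B/L}\le2^B$ sets of roots.
2. There are at most $4^B$ shapes of ordered forests with at most $B$ vertices.
3. For given roots and shape, the expected number of embeddings is at most $d^B$.
4. For a given embedding, independence, (4) and (1) bound the expected number of choices of further edges by $(4d^2\eta B)^h/h!\le(16d)^{-B}$.

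The product is $2^{-B}$, which proves (3). It follows that $\mathrm{OPT}\le(2-\gamma+2\beta)B$.

For small $\beta$, this bound divided by the bound in (2) is less than $1-\gamma/2+\varepsilon$. An algorithm with that ratio would distinguish the two cases with high probability, giving NP ⊆ BPP. □

## 4 ALGORITHM DESIGN

We now match Theorem 3.4.

**Theorem 4.1.** *For fixed $0<\gamma<2$ and $\varepsilon>0$, a deterministic polynomial-time algorithm finds, in every γ-bounded instance, a set $F$ with $\lambda(F)\le B$ and $\sigma(F)\ge(1-\varepsilon)(1-\gamma/2)\,\mathrm{OPT}$.*

Section 4.1 introduces a surrogate objective. Maximizing it splits into two tasks.

**Inner problem:** choose among the edges that are cheap to support, given a little spare budget (Section 4.2).

**Outer problem:** create that spare budget and enumerate the other edges of a near-optimal solution (Sections 4.3 and 4.4).

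Throughout, $\gamma\le2$. To *guess* an object means to try polynomially many candidates and keep the best stable, affordable result.

### 4.1 A SURROGATE FOR SOCIAL WELFARE

The end of edge $ij$ at $i$ is *strong* if $w_{j,i}\ge c_i$, and *weak* otherwise. A *leaf* of an edge set is a user of degree one, and it is strong or weak according to its end. Any two edges at a user cover that user's cost. Hence **a set is stable exactly when it has no weak leaf**.

For stable $F$, define
$$\tau(F)=\sum_{i\in V(F)}\Big(W_i(F)-\frac{c_i}{2}\max\{\deg_F(i),2\}\Big).$$
A leaf contributes equally to $\tau$ and $\sigma$. Any other user contributes between $(1-\gamma/2)W_i(F)$ and $W_i(F)-c_i$ to $\tau$. Thus
$$(1-\gamma/2)\,\sigma(F)\le\tau(F)\le\sigma(F). \tag{5}$$

A *plan* is an edge set in which each end is labeled *shared* or *solo*, and only strong ends may be solo. The end of $ij$ at $i$ has *worth* $w_{j,i}-c_i/2$ if shared and $w_{j,i}-c_i$ if solo. All worths are nonnegative. Write $\phi(\pi)$ for the total worth of a plan $\pi$.

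A *defect* is a user with exactly one shared end, and a plan without defects is *valid*. The edge set $F$ of a valid plan is stable, and $\phi\le\tau(F)$. Conversely, each stable $F$ has a valid *natural plan* of worth $\tau(F)$, whose solo ends are exactly those at leaves.

We use the following published result.

**Factor Theorem** (Dudycz and Paluch [2021]; Kobayashi [2023], Section 6). *Suppose each vertex of a graph has a set of allowed degrees that omits no two consecutive integers between its minimum and maximum. Given rational edge weights, one can find in polynomial time a maximum-weight edge set with all degrees allowed, or decide that none exists.*

**Lemma 4.2.** *Let $K\subseteq A\subseteq E$, and ban shared ends at a given set of users. For rational $\alpha,\mu$, one can maximize $\alpha\phi-\mu\lambda$ in polynomial time over valid plans that respect the ban and whose edge set lies between $K$ and $A$.*

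*Proof.* For each $e=ij\in A$, create two ports $i_e,j_e$, each required to have degree one. If $e\notin K$, join them by an edge of weight zero, which represents omitting $e$. Unless $i$ is banned, join $i_e$ to $i$, which represents a shared end. If the end is strong, give $i_e$ a pendant edge to an unconstrained new vertex, which represents a solo end. Do the same at $j_e$.

An edge representing an end gets weight $\alpha$ times the end's worth, minus $\mu\lambda_e/2$. Allow each user every degree except one. The edge sets with allowed degrees correspond exactly to the required plans, and the Factor Theorem applies. □

In particular, for each edge $e$ we can compute a cheapest stable set $R_e$ containing it. Put $g(e)=\lambda(R_e)\ge\lambda_e$, with $g(e)=\infty$ if there is no such set. Let
$$E_r=\{e:g(e)\le r\}.$$

### 4.2 INNER PROBLEM: COMPLETING A PARTIAL SOLUTION

We first need a structural fact. Let $H$ be a multigraph with degrees 1, 2 and 3, in which each vertex of degree three has type $+$ or $-$. A *factor* of $H$ is an edge set whose degree lies in $\{0,2\}$ at vertices of degree two, in $\{0,2,3\}$ at type $+$, and in $\{0,1,3\}$ at type $-$. An edge set is *proper* if it is neither empty nor all of $E(H)$.

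**Lemma 4.3.** *Suppose edge weights $\ell$ satisfy $\ell(E(H))=0$ and $\ell(S)<0$ for every proper factor $S$. Then $H$ is connected and has at most six vertices of degree other than two.*

*Proof.* Complements of factors, called *cofactors*, obey the same rules with the types exchanged. Proper cofactors have positive weight. Hence:

(∗) No proper set can be partitioned both into factors and into cofactors.

A component is both a factor and a cofactor, so $H$ is connected. If $H$ is a cycle, we are done. Otherwise suppress its vertices of degree two. Call the components left after deleting all bridges *blocks*.

Suppose a block meets two bridges. Let $S$ consist of these bridges, everything beyond them, and a possibly trivial path joining them inside the block. Each vertex of the path has degree two in $S$ and three in $H$, so $S$ is proper. Cutting $S$ at the path's type $-$ vertices gives factors, and cutting at its type $+$ vertices gives cofactors. This contradicts (∗). So every block meets at most one bridge, and there are at most two blocks.

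Let $C$ be a block with at least two vertices. Since degrees are at most three, it has no loop or cut vertex, so any two of its edges lie on a common cycle. A cycle splits into factors unless it has exactly one type $-$ vertex. It splits into cofactors unless it has exactly one type $+$ vertex. By (∗), no cycle of $C$ has a single type, and no two vertex-disjoint edges of $C$ both join opposite types.

The edges of $C$ joining opposite types form a bipartite graph and meet pairwise, so they share a vertex $x$. Then $C-x$ is connected and has a single type, so it is a tree. If it has $k$ vertices, then $k+2$ edges leave it. At most three go to $x$ and at most one is a bridge of $H$. Hence $k\le2$, and each block has at most three vertices. □

In a graph of maximum degree three, a *thread* is a maximal trail whose interior vertices have degree two. A component that is a cycle counts as one thread.

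**Lemma 4.4.** *(Completion) Fix $\gamma<2$ and $\varepsilon>0$. Given $K\subseteq E$ and $t\ge0$, a polynomial-time procedure returns a stable set $\hat F$ with $\lambda(\hat F)\le B$. It satisfies $\tau(\hat F)\ge(1-\varepsilon)\tau(F)$ for every stable $F$ with*
$$K\subseteq F\subseteq K\cup E_t\quad\text{and}\quad\lambda(F)\le B':=B-9t.$$

*Proof.* The default output is the empty set. Fix such an $F$.

*Step 1: users with large costs.* A user of degree at least two in $F$ contributes at least $c_i(2-\gamma)/\gamma$ to $\tau(F)$. Let $k=\lceil4\gamma/(\varepsilon(2-\gamma))\rceil$. Guess the $k$ such users with the largest costs, together with two edges of $F$ at each, and add these edges to $K$. Ban shared ends at every other user whose cost exceeds the smallest guessed cost. If there are fewer than $k$ such users, guess them all and ban every other user.

The natural plan of $F$ respects the ban. Every unbanned user has two edges in $K$ or satisfies
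$$c_i\le\varepsilon\tau(F)/4. \tag{6}$$
Call a valid plan *admissible* if it respects the ban and its edge set lies between $K$ and $K\cup E_t$.

*Step 2: relaxing the budget.* Let $L(\mu)$ be the maximum of $\phi-\mu\lambda$ over admissible plans, computed by Lemma 4.2. If the maximizer found for $\mu=0$ has price at most $B'$, return its edge set.

Otherwise, bisection finds $\mu\ge0$ and two maximizers with $\lambda(\pi_1)\le B'<\lambda(\pi_2)$. Indeed, scale worths to integers. For $\mu$ above the total possible worth, a maximizer is a cheapest admissible plan. Distinct breakpoints of $L$ are at least $\lambda(E)^{-2}$ apart, so polynomially many steps isolate the required breakpoint.

*Step 3: bringing the plans close together.* The *state* of an edge records whether it is present and, if so, its two labels. Let $D$ be the set of edges whose states differ in $\pi_1$ and $\pi_2$. For $S\subseteq D$, let $\pi_S$ follow $\pi_2$ on $S$ and $\pi_1$ elsewhere.

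Give an end the sign $+$ if it is shared only in $\pi_2$, and $-$ if it is shared only in $\pi_1$. Group the ends of edges of $D$ at each user as follows.

- If the user has no shared end in one of the plans, its signed ends have equal signs and their number is not one. Partition them into pairs and triples.
- Otherwise, pair $+$ ends with $-$ ends as far as possible.
- In both cases, all remaining ends are singletons.

The groups are the vertices of a graph $H$ with edge set $D$. The type of a triple is its sign.

If $S$ obeys the factor rules at all groups of a user, that user is not a defect of $\pi_S$. In the first case above, each group supplies zero, two or three shared ends. In the second, the number of shared ends lies between its values in $\pi_1$ and $\pi_2$, both of which are at least two. Thus factors give admissible plans.

Let $\ell(e)$ be the change in $\phi-\mu\lambda$ when $e$ switches from its state in $\pi_1$ to its state in $\pi_2$. Then $\ell(D)=0$, and every factor has weight at most zero. The Factor Theorem finds a proper factor $S$ of weight zero if one exists: try all pairs of edges, forcing one in and the other out with large weights.

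For such an $S$, the plan $\pi_S$ is also a maximizer. Substitute it for $\pi_1$ or $\pi_2$, according to its price, and rebuild $H$. This shrinks $D$, so after at most $m$ rounds Lemma 4.3 applies.

*Step 4: patching.* List $D$ cyclically, traversing the threads of $H$ one after another. Since $\ell(D)=0$, starting just after a minimum prefix sum makes every prefix sum nonnegative. Let $S$ be the shortest prefix with $\lambda(\pi_S)>B'$.

The last edge of $S$ is absent from $\pi_1$, so it is outside $K$ and belongs to $E_t$. Hence
$$\lambda(\pi_S)\le B'+t,\qquad \phi(\pi_S)\ge L(\mu)+\mu B'\ge\tau(F).$$
The set $S$ breaks the factor rules at no more than six vertices of degree three and two of degree two. So $\pi_S$ has at most eight defects.

The shared end at a defect $i$ is shared in one of the valid plans $\pi_1,\pi_2$. Thus $i$ is unbanned and has at least two edges in $K\cup E_t$. If it has two edges in $K$, it is not a leaf. Otherwise choose an edge $f\in E_t$ at $i$ and add $R_f$.

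The resulting edge set $\hat F$ has no weak leaf, and its price is at most $B'+9t=B$. An end of $\pi_S$ loses worth in the natural plan of $\hat F$ only if it is a shared end at a leaf. That leaf is a defect satisfying (6), and the loss is $c_i/2$. The total loss is at most $\varepsilon\tau(F)$. □

### 4.3 ANALYSIS OF THE OUTER PROBLEM

Edges outside $E_r$ lie on no cheap cycle. This leaves few ways to use them.

**Lemma 4.5.** *For a fixed integer $N\ge1$ and any $r>0$, one can list in polynomial time a family $\mathcal K(N,r)$ of edge sets with the following property. It contains $Y\setminus E_r$ for every $Y\subseteq E$ that has price at most $Nr$ and at most $N$ weak leaves.*

*Proof.* Call an edge of $Y$ *long* if its price exceeds $r/4$. There are at most $4N$ long edges. *Mark* their endpoints and the weak leaves of $Y$, and then delete the long edges. A remaining component with no marked vertex and price at most $r$ is stable and lies in $E_r$, so we discard it. At most $10N$ components remain.

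Partition the edges of each into connected *pieces* of price at most $r/2$, all but at most one of price at least $r/4$. To do so, root a spanning tree and hang each other edge from one of its endpoints. At a lowest vertex whose subtree has price at least $r/4$, every branch has price below $r/2$. Cut off one branch, or several small ones, of total price in $[r/4,r/2]$, and repeat. There are at most $14N$ pieces in all.

An *anchor* of a piece $Q$ is a strong leaf of $Q$ or a vertex on a cycle of $Q$. Choose as *terminals* of $Q$ its marked vertices, one anchor if any exists, and one common vertex with each other piece that meets it. There are $O(N)$ terminals.

Let $e\in Q\setminus E_r$. Cycles are stable, so $e$ is a bridge of $Q$ and divides it into two sides. The vertices shared with any given piece $Q'$ lie on one side, since otherwise $e$ lies on a cycle in $Q\cup Q'$. The anchors also lie on one side. Otherwise a path through $e$ between two anchors, together with their cycles, would be a stable subset of $Q$.

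Each side contains a cycle or a leaf of $Q$. A weak leaf of $Q$ is marked or belongs to another piece. By the preceding paragraph, each side therefore contains a terminal. So $e$ lies on a path $P\subseteq Q$ between two terminals.

Fix in advance a cheapest path in $G$ between each connected pair of users. Let $P'$ be the one joining the ends of $P$. Every edge of $P\triangle P'$ lies on a cycle of price at most $r$, so $P\setminus E_r=P'\setminus E_r$. Consequently $Y\setminus E_r$ is obtained by removing $E_r$ from a union of at most $4N$ edges and $O(N^3)$ fixed paths. List all such sets. □

A solution may also contain long trails along which $g$ passes through many scales. Given $r_0\ge1/2$, put $r_j=2^jr_0$ and $J=\lceil\log_2(B+1)\rceil$. A trail is *graded* if it is a concatenation of possibly empty *layers* $A_0,\dots,A_J$ with
$$\lambda(A_j)\le44r_j,\qquad r_j<g(e)\le44r_j\quad(e\in A_j).$$
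Given a list of ordered pairs of users and a set $K_0\subseteq E$, a *linkage* is a union of edge-disjoint graded trails that avoid $K_0$, one joining each pair. Let $v(e)$ be the worth of $e$ when both its ends are shared.

**Lemma 4.6.** *For a fixed number of pairs and fixed $\varepsilon>0$, one can list linkages in polynomial time so that, for every linkage $X$, some listed $X'$ has $\lambda(X')\le\lambda(X)$ and $v(X')\ge(1-\varepsilon)v(X)$.*

*Proof.* Try each possibility for the largest value $\bar v$ of $v$ on $X$, with $\bar v=0$ if $X$ is empty. Exclude edges of larger value. If $\bar v>0$, round values down to multiples of $\varepsilon\bar v/m$. This loses at most $\varepsilon v(X)$ and leaves $O(m^2/\varepsilon)$ possible totals.

A layer of index $j$ has at most two leaves and avoids $E_{r_j}$, so its edge set belongs to $\mathcal K(44,r_j)$. Euler's criterion tests whether a candidate forms a trail between given users. Layers whose indices differ by at least six are automatically edge-disjoint, since $44<2^6$.

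Build all trails together for $j=0,\dots,J$ by dynamic programming. A state records their current endpoints, their last five layers and the rounded total value. For each state, keep a cheapest partial solution. A transition appends one layer to each trail and checks the layer conditions, avoidance of $K_0$, and disjointness. These checks depend only on the state, and there are polynomially many states and transitions. List the solutions at final states with the required endpoints. □

### 4.4 AN APPROXIMATION SCHEME FOR THE SURROGATE

In Algorithm 1, $N$ is a sufficiently large constant depending only on $\varepsilon$.

**Algorithm 1** EnumerateAndComplete

1. For each $t\in\{0,1,2,4,\dots\}$ with $9t\le B$, set $r_0=\max\{t,1/2\}$.
2. Enumerate $R=\emptyset$ and all $R=R_e\cup R_f$ with $e,f\in E_B$.
3. Enumerate all $K_0=Y_0\cup T$ with $Y_0\in\mathcal K(N,r_0)$, $T\subseteq E$ and $|T|\le N$.
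4. Enumerate all lists of at most $N$ ordered pairs of users, and all linkages $X'$ that Lemma 4.6 lists for them and $K_0$.
5. For every combination, apply Lemma 4.4 to $K=K_0\cup X'\cup R$ and $t$.
6. Return the result with the largest $\tau$.

**Theorem 4.7.** *Fix $\gamma<2$ and $0<\varepsilon<1/4$. Algorithm 1 runs in polynomial time. It returns a stable set of price at most $B$ and surrogate value at least $(1-4\varepsilon)\tau^*$, where $\tau^*$ is the maximum of $\tau$ over such sets.*

*Proof.* Feasibility and running time follow from the lemmas. Let $F^*$ attain $\tau^*$, which we may assume is positive. Let $u(e)$ be the worth of $e$ in the natural plan of $F^*$, and put $\theta=\varepsilon\tau^*$. Below, *bounded* means bounded by a function of $\varepsilon$.

*Step 1: bundles and segments.* Split each non-leaf user of $F^*$ into copies of degree two or three. Call the resulting graph $\Gamma$. The *chunk* of a thread of $\Gamma$ is the thread itself, with one exception: if the thread starts and ends at the same vertex of degree three, we add the other thread at that vertex. Deleting vertex-disjoint chunks creates no new vertex of degree one.

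A thread is *light* if its chunk has worth at most $\theta$, and *heavy* otherwise. The chunk of a light thread contains only light threads. Each thread lies in at most three chunks, so the chunks have total worth at most $3\tau^*$. In particular, at most $3/\varepsilon$ threads are heavy.

A chunk contains at most two vertices of degree three, each such vertex lies in at most six chunks, and distinct chunks that meet share such a vertex. The chunks of light threads therefore fall into eleven classes of vertex-disjoint chunks. Greedy packing within each class gives at most $3/\varepsilon+11$ *bundles* in total, each of worth at most $2\theta$.

Cut each heavy thread greedily into *segments*, each a single edge or a subtrail of worth at most $\theta$. Any two consecutive segments have total worth above $\theta$, so the number of segments is bounded.

*Step 2: creating spare budget.* Consider the following operations on $F^*$.

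- Do nothing, with saving zero.
- Delete a bundle, with saving equal to its price.
- Choose distinct edges $e,f$ of one segment, delete the edges strictly between them, and add $R=R_e\cup R_f$. The saving is the deleted price minus $g(e)+g(f)$.

Perform an operation with the largest saving $s\ge0$. In the first two cases put $R=\emptyset$. Only the third deletion can create new vertices of degree one in $\Gamma$. There are at most two, and we call them *cut points*. They are ends of $e$ and $f$, so $R$ covers their users. We treat the two remnants of the cut segment as segments.

By the choice of $s$, the edges strictly between any two edges $a,b$ of a segment have total price at most
$$g(a)+g(b)+s. \tag{7}$$
Let $t$ be the largest element of $\{0,1,2,4,\dots\}$ with $9t\le s$, and let $r_0=\max\{t,1/2\}$. Then $s\le18r_0$. Since prices are integers, $E_{r_0}=E_t$.

*Step 3: the shape of a segment.* For a segment $P$ and $r\ge r_0$, let $P_r$ be the smallest consecutive part of $P$ containing $P\cap E_r$. Suppose it is nonempty, with first edge $a$ and last edge $b$. The set $P_r\cup R_a\cup R_b$ is stable, and by (7) its price is at most $4r+s\le22r$. Hence
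$$\lambda(P_r)\le22r,\qquad P_r\subseteq E_{22r}. \tag{8}$$

Call $P_{r_0}$ the *core* of $P$. The two parts on either side, directed away from the core, are its *arms*. If the core is empty, obtain the arms by cutting $P$ at an end of an edge with smallest $g$, and direct them away from the cut.

The nonempty sets $P_{r_j}$ are nested and contain every edge of $P$ with smallest $g$. So each meets each arm in an initial part. Also $P_{r_{J+1}}=P$, because $g\le B$ on $F^*$. By (8), each arm is graded, with layer $j$ equal to its intersection with $P_{r_{j+1}}\setminus P_{r_j}$.

Partition the undeleted edges into three sets:

- $Y$ consists of the cores and the surviving light threads.
- $T$ consists of the first and last edge of each nonempty arm.
- $X$ consists of the other edges of the arms.

Each bundle has price at most $s\le18r_0$ and each core at most $22r_0$, so $\lambda(Y)/r_0$ is bounded. A weak leaf of $Y$ is an endpoint of an arm or a cut point, so their number is bounded. The size of $T$ and the number of arms are bounded too.

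For large enough $N$, the algorithm therefore tries $K_0=(Y\setminus E_t)\cup T$. It also tries the endpoints of the possibly empty interior trails of all arms with at least two edges. For these choices, $X$ is a linkage.

*Step 4: replacing the linkage.* Take $X'$ from Lemma 4.6. It avoids both $K_0$ and $E_t$, so it is disjoint from $Y\cup T$. Put
$$F=Y\cup T\cup X'\cup R.$$
Then $\lambda(F)\le\lambda(F^*)-s\le B-9t$.

In the undeleted part of $\Gamma$, replace the interior of each arm by its counterpart in $X'$, passing through new copies of degree two. The first and last edges of the arm stay in place, so this creates no vertex of degree one. Thus every leaf of $Y\cup T\cup X'$ is either a leaf of $F^*$ with its original edge, or a cut point with its edge $e$ or $f$. Since $R$ is stable and covers the cut points, $F$ is stable.

The same description bounds the worths in the natural plan of $F$. Each edge of $X'$ has worth $v$. Each edge of $Y\cup T$ has worth at least $u$, except possibly $e$ and $f$. The deleted edges, together with $e$ and $f$ when they exist, have $u$-worth at most $2\theta$. Finally, $v(X)=u(X)\le\tau^*$. Therefore
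$$\tau(F)\ge\tau^*-2\theta-\varepsilon v(X)\ge(1-3\varepsilon)\tau^*.$$

For $K=K_0\cup X'\cup R$ we have $K\subseteq F\subseteq K\cup E_t$. Lemma 4.4 then returns a set of value at least $(1-\varepsilon)(1-3\varepsilon)\tau^*\ge(1-4\varepsilon)\tau^*$. □

*Proof of Theorem 4.1.* We may assume $\varepsilon<1$. Run Algorithm 1 with accuracy $\varepsilon/4$. By Lemma 3.2 and (5), its output $F$ satisfies
$$\sigma(F)\ge\tau(F)\ge(1-\varepsilon)\tau^*\ge(1-\varepsilon)(1-\gamma/2)\,\mathrm{OPT}.\qquad\square$$

### 4.5 THE BOUNDARY CASE

**Theorem 4.8.** *On 2-bounded instances with $m\ge1$, OSDSP has a polynomial-time $1/(2m)$-approximation.*

*Proof.* For every user and every set of at most three edges at that user, compute a cheapest stable superset by Lemma 4.2. Return the affordable candidate with the largest welfare, which we call $A$.

Let $F$ be an optimal stable set, in which user $i$ has degree $d_i\ge1$ and utility $U_i$. The candidate for the $\min\{3,d_i\}$ edges of $F$ most beneficial to $i$ is affordable. If $d_i\le3$, it gives $i$ utility at least $U_i$. Otherwise the second and third edges cover $c_i$, and the first gives at least $U_i/d_i$. Hence $U_i\le d_iA$, and summing gives $\mathrm{OPT}\le2mA$. □

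## 5 CONCLUSIONS AND DISCUSSIONS

We have refined the NP-hardness of OSDSP into a classification by the cost-weight ratio. For fixed γ < 2, every constant ratio below 1 − γ/2 is achievable in polynomial time. No constant ratio above it is achievable, assuming SSEH and NP ⊄ BPP. Unless P = NP, some positive approximation ratio is achievable exactly when γ ≤ 2.

The results have three limitations. The matching lower bound depends on SSEH, and we do not derive it from P ≠ NP alone. At γ = 2, a gap remains between the ratio 1/(2m) and the conditional exclusion of constant ratios. The exponent in the running time of Algorithm 1 grows with 1/ε and 1/(2 − γ), so the algorithm is a theoretical guarantee and we report no experiments.
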